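# ON THE ASYMPTOTIC NORMALITY OF HALL'S ENDPOINT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We give a short proof of Hall's (1982) central limit theorem for the estimator of an endpoint $\theta$ based on a slowly increasing number of extremes. The tail is assumed to equal $c(\theta-x)^{k+1}\{1+O((\theta-x)^\ell)\}$, with $k\ge1$ known. An exact identity expresses the error as a ratio, and reduces the theorem to a central limit theorem and a law of large numbers for independent Pareto variables. The boundary case $k=1$ is included, and the distribution need not be continuous. The identity also yields Hall's limit laws for unknown $k\ge1$, once his rule for choosing a root is amended.

*AMS subject classification.* Primary 62G32; secondary 60F05.

*Key words and phrases.* Asymptotic normality, endpoint, likelihood equation, order statistics, Pareto distribution.

## 1. Introduction and summary.

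Let $X_{n1}\le\cdots\le X_{nn}$ be the order statistics of a random sample from a distribution function $F$ satisfying

$$1-F(x)=c(\theta-x)^{k+1}\{1+O((\theta-x)^\ell)\}\quad\text{as }x\uparrow\theta,\tag{1}$$

where $c>0$, $\ell>0$ and $k\ge1$. Hall (1982) estimated $\theta$ by maximising the likelihood which the $r$ largest observations would have if the remainder in (1) were absent. His main result, his Theorem 2, is that for known $k$ this estimator is asymptotically normal under (1) alone, provided $r\to\infty$ slowly enough. For $k=1$ the norming contains a logarithm, as in the parametric problem of Woodroofe (1972).

Hall's proof represents the extremes through partial sums of exponential variables, and expands powers of these sums with iterated logarithm bounds on the errors. The likelihood equation is expanded once to obtain a preliminary rate of consistency, and again to isolate a weighted sum whose variance must then be evaluated. Related likelihood equations were studied by Smith (1987), and a penalised version by Wang, Peng, Qi and Xu (2019). Drees, Ferreira and de Haan (2004) treated the generalised Pareto equations by a weighted Gaussian approximation to the tail quantile process, and Dombry, Padoan and Rizzelli (2025) analysed the global maximiser. The last two papers assume second order regular variation and exclude the case corresponding to $k=1$.

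We shall not expand the likelihood equation. Lemma 1 shows that the rescaled error is *exactly* $S/(J-yS)$. Here $S$ and $J$ are sums of a linear and a quadratic function of certain ratios of extremes, and $y$ is at most the largest ratio. Up to a uniformly small relative error, the ratios form an ordered Pareto sample. Hence $S$ is asymptotically normal, $J$ obeys a law of large numbers, and $yS$ is negligible. No preliminary consistency, iterated logarithm bound or process approximation is needed.

The ingredients have precedents. The algebra in Lemma 1 adapts the device by which Owen (1988, 1990) bounded the Lagrange multiplier of empirical likelihood. Conditioning on a threshold to obtain an independent sample is standard in extreme value theory; see for example Section 1 of Drees, Ferreira and de Haan (2004). Lemma 2 is classical (compare Feller, 1971), and is proved here for completeness. Our contribution is to show that these elementary steps suffice for Hall's theorem.

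The main theorem is stated in Section 2. Section 3 is a supplement on unknown $k$, on which the main theorem does not depend. All proofs are in Section 4. We write

$$\nu=1/(k+1),\qquad \delta=(r/n)^{\nu\ell},$$

where $2\le r=r(n)\le n$. Sums run over $1\le j\le r-1$, and $\to_{\mathscr D}$ and $\to_p$ denote convergence in distribution and in probability as $n\to\infty$.

## 2. The case of known $k\ge1$.

Put $\xi_j(x)=(X_{n,n-j+1}-X_{n,n-r+1})/(x-X_{n,n-j+1})$. Hall's estimator $\hat\theta$ is the root of

$$k\sum\xi_j(x)=r,\qquad x>X_{nn}.\tag{2}$$

If $X_{nn}>X_{n,n-r+1}$, the left side falls continuously and strictly from $\infty$ to $0$, so there is exactly one root. We shall see that this event has probability tending to one. Off it, $\hat\theta$ may be defined arbitrarily.

**THEOREM 1.** *Assume* (1), *and let $r\to\infty$.*

(i) *If $k>1$ and $r^{1/2}\delta\to0$, then*
$$n^\nu r^{1/2-\nu}(\hat\theta-\theta)\to_{\mathscr D}N\big(0,(1-2\nu)/c^{2\nu}\big).$$

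(ii) *If $k=1$ and $r^{1/2}\delta=o((\log r)^{1/2})$, then*
$$(n\log r)^{1/2}(\hat\theta-\theta)\to_{\mathscr D}N(0,1/c).$$

This contains Hall's Theorem 2. With $m=\min(1,\nu\ell)$, he assumes $r=o(n^{m/(m+1/2)})$ in (i) and $r=O(n^{m/(m+1/2)})$ in (ii). These conditions say that $r^{1/2}(r/n)^m$ is $o(1)$ and $O(1)$ respectively, and $\delta\le(r/n)^m$. Our range of $r$ is strictly larger when $\nu\ell>1$ or $k=1$.

## 3. The case of unknown $k\ge1$.

For $\kappa>0$ let $\hat\theta(\kappa)$ be the root of (2) with $\kappa$ in place of $k$. This defines a continuous increasing bijection from $(0,\infty)$ to $(X_{nn},\infty)$. The solutions of Hall's likelihood equations for $(\theta,k)$ are the pairs $(\hat\theta(\kappa),\kappa)$ for which $\kappa$ is a zero of

$$G(\kappa)=r^{-1}\sum\log\{1+\xi_j(\hat\theta(\kappa))\}-1/(\kappa+1).$$

Let $\tilde k$ be the least zero of $G$ in $[\frac12,\infty)$, and put $\tilde\theta=\hat\theta(\tilde k)$. If there is no such zero, define both arbitrarily.

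**THEOREM 2.** *Assume* (1), *$r\to\infty$ and $r^{1/2}\delta\to0$. With probability tending to one, $G$ has a zero in each of $(0,\frac12)$ and $[\frac12,\infty)$. Moreover*
$$r^{1/2}(\tilde k-k)\to_{\mathscr D}N(0,k^2/\nu^2),$$
*and $\tilde\theta$ obeys the limit laws of Theorem* 1 *with the variances multiplied by $k^2$.*

These are the limits in Hall's Theorem 6. That theorem is stated for the least of *all* the roots. By the first assertion above, this choice gives an inconsistent estimator of $k$, so some restriction such as $\kappa\ge\frac12$ is necessary.

## 4. Proofs.

Put $b=r/(1-2\nu)$ if $k>1$, and $b=r\log r$ if $k=1$. In both cases $r^\nu=o(b^{1/2})$, and the condition on $r$ in Theorem 1 reads $r\delta=o(b^{1/2})$.

**LEMMA 1.** *Let $Y_1\ge\cdots\ge Y_{r-1}\ge1$ with $Y_1>1$, let $\kappa>0$, and suppose*

$$\sum\frac{Y_j-1}{1+TY_j}=\frac r\kappa,\qquad T>-1/Y_1.\tag{3}$$

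*Put $S_\kappa=\sum(Y_j-1)-r/\kappa$ and $J=\sum Y_j(Y_j-1)$. Then*

$$T=\frac{S_\kappa}{J-yS_\kappa}\quad\text{for some }y\in[1,Y_1].$$

**PROOF.** Subtracting (3) from $\sum(Y_j-1)$ gives

$$S_\kappa=T\sum\frac{Y_j(Y_j-1)}{1+TY_j}=\frac{TJ}{1+Ty}\tag{4}$$

for some $y\in[1,Y_1]$, because a weighted mean of values of the continuous function $1/(1+Ty)$ on $[1,Y_1]$ is again one of its values. Thus $J-yS_\kappa=J/(1+Ty)>0$, and the result follows. ∎

**LEMMA 2.** *Let $Z,Z_1,Z_2,\ldots$ be independent, with $P(Z>z)=P(Z_j>z)=z^{-(k+1)}$ for $z\ge1$. As $r\to\infty$,*

$$kb^{-1/2}\Big\{\sum(Z_j-1)-r/k\Big\}\to_{\mathscr D}N(0,1),\qquad kb^{-1}\sum Z_j(Z_j-1)\to_p1,$$

*and $\max_{j<r}Z_j=O_p(r^\nu)$.*

**PROOF.** The last assertion holds because $rP(Z>zr^\nu)=z^{-(k+1)}$. If $k>1$, the formula $EZ^s=1/(1-s\nu)$, valid for $s<k+1$, gives

$$E(Z-1)=\frac1k,\qquad \operatorname{var}Z=\frac1{k^2(1-2\nu)},\qquad EZ(Z-1)=\frac1{k(1-2\nu)}.$$

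The first two assertions are then the ordinary central limit theorem and law of large numbers.

If $k=1$, put $h=r^{1/2}(\log r)^{1/4}$. Since $rP(Z>h)\to0$, we may replace $Z_j$ by $W_j=\min(Z_j,h)$, for which

$$EW_j=2-1/h,\qquad EW_j^2=1+2\log h\sim\log r,\qquad EW_j^4=2h^2-1.$$

Thus $\sum(W_j-1)-r$ has mean $o(b^{1/2})$, variance asymptotic to $b$, and summands bounded by $h=o(b^{1/2})$. Lindeberg's theorem gives the first assertion. Also $\sum W_j=O_p(r)=o_p(b)$, while $\sum W_j^2$ has mean asymptotic to $b$ and variance at most $2rh^2=o(b^2)$. Chebyshev's inequality gives the second. ∎

**PROOF OF THEOREM 1.** Put

$$D_j=\theta-X_{n,n-j+1},\qquad Y_j=D_r/D_j,\qquad T=(\hat\theta-\theta)/D_r.$$

The $D_j$ are almost surely positive by (1), and equation (2) is precisely (3) with $\kappa=k$.

Let $K$ be the distribution function of $\theta-X$, where $X$ has law $F$, and let $Q$ be its quantile function. By (1), both $K(x-)$ and $K(x)$ equal $cx^{1/\nu}\{1+O(x^\ell)\}$ as $x\downarrow0$. Since $K(Q(p)-)\le p\le K(Q(p))$, it follows that

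$$Q(p)=(p/c)^\nu\{1+O(p^{\nu\ell})\}\quad\text{as }p\downarrow0.$$

We may take $D_j=Q(U_j)$, where $U_1<\cdots<U_n$ are uniform order statistics. The condition on $r$ implies $\delta\to0$, and so $r/n\to0$. As $U_r$ has mean $r/(n+1)$ and variance at most $r/n^2$, we have $nU_r/r\to_p1$. Therefore, uniformly in $j<r$,

$$D_r=(r/cn)^\nu\{1+o_p(1)\},\qquad Y_j=(U_r/U_j)^\nu\{1+O_p(\delta)\}.\tag{5}$$

Given $U_r$, the ratios $U_j/U_r$, $j<r$, form an ordered uniform sample. Hence the variables $(U_r/U_j)^\nu$ may be taken to be the $Z_j$ of Lemma 2, arranged in decreasing order. Now $\sum Z_j=O_p(r)$ and $\sum Z_j^2=O_p(b)$. The relative errors in (5) therefore contribute $O_p(r\delta)=o_p(b^{1/2})$ to $S_k$, and $O_p(b\delta)=o_p(b)$ to $J$. By Lemma 2,

$$V:=kb^{-1/2}S_k\to_{\mathscr D}N(0,1),\qquad kJ/b\to_p1,\qquad Y_1=O_p(r^\nu).\tag{6}$$

In particular $J>0$, that is $X_{nn}>X_{n,n-r+1}$, with probability tending to one. Since $Y_1S_k/J=O_p(r^\nu b^{-1/2})\to_p0$, Lemma 1 gives

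$$b^{1/2}T=\frac{b^{1/2}S_k/J}{1-yS_k/J}\to_{\mathscr D}N(0,1).$$

By (5), $b^{1/2}(cn/r)^\nu(\hat\theta-\theta)\to_{\mathscr D}N(0,1)$. Inserting the two values of $b$ gives (i) and (ii). ∎

**PROOF OF THEOREM 2.** Keep the notation above, and work on the event $Y_1>1$. Put

$$T_\kappa=(\hat\theta(\kappa)-\theta)/D_r,\qquad u=r^{1/2}(\kappa-k),\qquad a=(\log r)^{1/4},$$

$$\rho=(1-2\nu)^{1/2}/k=\lim\,(r/b)^{1/2}/k,\qquad \beta=\nu^2-\rho^2=\nu^2/k^2.$$

The variable $\log Z$ is exponential with mean $\nu$. So (5) and $r^{1/2}\delta\to0$ give

$$H:=r^{-1/2}\Big(\sum\log Y_j-r\nu\Big)=r^{-1/2}\sum(\log Z_j-\nu)+o_p(1)\to_{\mathscr D}N(0,\nu^2).$$

We first linearise $G$. For $t>-1/Y_1$ define

$$A(t)=\frac1r\sum\frac{Y_j-1}{1+tY_j},\qquad L(t)=\frac1r\sum\log\frac{(1+t)Y_j}{1+tY_j}.$$

Then $G(\kappa)=L(T_\kappa)-1/(\kappa+1)$ and $L'(t)=-A(t)/(1+t)$. By the mean value theorem,

$$r^{1/2}G(\kappa)=H+\frac{\nu u}{\kappa+1}-r^{1/2}T_\kappa\frac{A(t)}{1+t}\tag{7}$$

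for some $t$ between $0$ and $T_\kappa$. As $A$ is monotone, $A(t)$ lies between $A(T_\kappa)=1/\kappa$ and $A(0)=1/k+S_k/r=1/k+o_p(1)$.

Let $\kappa$ be any random sequence with $\kappa\to_pk$. Since $S_\kappa=S_k+r^{1/2}u/(k\kappa)$, (6) gives

$$b^{1/2}S_\kappa/J=V+\rho u+o_p(1+|u|).\tag{8}$$

By (4) we always have $T_\kappa-S_\kappa/J=T_\kappa^2y/(1+T_\kappa y)\ge0$. If $P(|u|\le a)\to1$, then

$$Y_1S_\kappa/J=O_p\{r^\nu(b^{1/2}+ar^{1/2})/b\}\to_p0,$$

and Lemma 1 gives the sharper statement

$$T_\kappa=\{1+o_p(1)\}S_\kappa/J\to_p0.\tag{9}$$

Substituting in (7), we find that whenever $\kappa\to_pk$ and $T_\kappa\to_p0$,

$$r^{1/2}G(\kappa)\le H-\rho V+\beta u+o_p(1+|u|),\tag{10}$$

with equality if $P(|u|\le a)\to1$.

Next we locate the zeros. Put $\kappa_\pm=k\pm ar^{-1/2}$. By (9) and equality in (10), $G(\kappa_-)<0<G(\kappa_+)$ with probability tending to one. On that event, for large $n$, $\tilde k$ exists and lies in $[\frac12,\kappa_+]$, so that $-1/Y_1<T_{\tilde k}\le T_{\kappa_+}$. Since $Y_1\to_p\infty$ by (5), it follows that $T_{\tilde k}\to_p0$.

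Now take $\kappa=\tilde k$. In (7) the left side vanishes and $0<A(t)\le\max\{2,A(0)\}$, so division by $r^{1/2}$ shows that $\tilde k\to_pk$. Thus (10) applies, and since $\beta>0$ it forces $P(u<-a)\to0$. We already know that $P(u>a)\to0$. Hence (9) holds and (10) is an equality, which together with (8) yields

$$r^{1/2}(\tilde k-k)=u=-(H-\rho V)/\beta+o_p(1),\qquad b^{1/2}T_{\tilde k}=V+\rho u+o_p(1).\tag{11}$$

If $k=1$ then $\rho=0$ and $\beta=\nu^2$, and the limit laws follow from (11) and (5). If $k>1$ then

$$\operatorname{cov}(\log Z,Z)=\frac{\nu}{(1-\nu)^2}-\frac{\nu}{1-\nu}=\frac1{k^2}.$$

By the bivariate central limit theorem, $(H,V)$ is asymptotically centred normal with variances $\nu^2$ and $1$ and covariance $\rho$. So $H-\rho V$ is asymptotically independent of $V$, with limiting variance $\beta$. The two variables in (11) therefore have centred normal limits with variances $1/\beta=k^2/\nu^2$ and $1+\rho^2/\beta=k^2$. In view of (5), these are the stated laws.

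Finally, as $\kappa\downarrow0$ we have $T_\kappa\downarrow-1/Y_1$, and so $G(\kappa)\to\infty$. With probability tending to one, $G(\kappa_-)<0$ and $\tilde k\ge\kappa_-$. Then $G$ has a zero below $\kappa_-$, and by the definition of $\tilde k$ this zero lies in $(0,\frac12)$. ∎
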